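# Decentralized Optimization with Compression on Changing Networks: Span Methods Are Exponentially Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed network, LEAD converges linearly with any unbiased compressor, at a rate that depends only on the compression constant $C$ and two condition numbers. We prove that no span method can carry this guarantee over to changing networks. Span methods include LEAD and CHOCO-SGD, and they are the usual setting for lower bounds in this area. If $n$ agents are placed at random on a bounded-degree graph in every round, the best span method storing $s$ vectors per agent takes
$$\widetilde\Theta\Big(C\min\Big\{\frac1\epsilon,\ \Big(\sqrt n+\frac ns\Big)\log\frac1\epsilon\Big\}\Big)$$
rounds on well-conditioned problems. We then remove the barrier by rounding. Our algorithm ROAD works with every unbiased compressor on changing networks and takes $\widetilde{\mathcal O}((1+C)\kappa_g\sqrt{\kappa_f}\log\frac1\epsilon)$ rounds. The span restriction therefore costs an exponential factor in this model.

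## 1 Introduction

In decentralized optimization, $n$ agents cooperate to find
$$\mathbf x^*=\operatorname*{arg\,min}_{\mathbf x\in\mathbb R^d}f(\mathbf x),\qquad f=\frac1n\sum_{i=1}^nf_i .\tag{1}$$
Only agent $i$ knows $f_i$, and it can talk only to its neighbors. Since $d$ is large, messages pass through a lossy compressor.

Liu et al. (2021) showed that this loss is compatible with linear convergence. Their algorithm LEAD takes
$$\mathcal O\big(((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g)\log\tfrac1\epsilon\big)$$
rounds, where $C$ is the relative variance of the compressor and $\kappa_f,\kappa_g$ are the condition numbers of the objective and the network. The bound holds for every unbiased compressor, and $n$ does not appear in it. LEAD compresses the difference from a reference $\mathbf H$, whose weighted sum $\mathbf H_w=\mathbf W\mathbf H$ is tracked by the neighbors. This identity relies on the mixing matrix $\mathbf W$ staying fixed.

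Many networks do change, because devices move or peers are sampled at random. Without compression this is well understood: $\mathcal O(\kappa_g\sqrt{\kappa_f}\log\frac1\epsilon)$ rounds suffice (Kovalev et al., 2021b). One might expect that a better choice of states and stepsizes would handle compression and change together. We show that no such choice exists, and that a different kind of operation succeeds. Our contributions are the following.

- **An impossibility theorem.** On a randomly relabeled expander, every span method has error $\Omega(1/T)$ throughout its first $\Theta(\sqrt n)$ rounds. This holds for any fixed $C>0$, with $\kappa_f=1$, unlimited memory and free exchange of scalars. With constant memory, the barrier lasts for $\Theta(n)$ rounds.
- **The tradeoff between memory and rounds.** We give span methods that match the lower bound simultaneously in $n$, $\epsilon$, $C\ge1$ and the memory, up to powers of $\log n$.
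- **A fast algorithm outside the span class.** The ROunded Accelerated Decentralized algorithm, ROAD, matches the optimal uncompressed round complexity up to the factor $1+C$ and logarithms. To our knowledge, no earlier algorithm does so for arbitrary unbiased compressors on changing networks.
- **An exponential separation.** There are instances on which ROAD takes $\mathcal O(\log^6n)$ rounds and every span method takes $\Omega(\sqrt n)$.

## 2 Related Works

Compression against a shared reference underlies CHOCO-SGD (Koloskova et al., 2019), LEAD and its proximal version (Li et al., 2021), the methods of Kovalev et al. (2021a), MoTEF (Islamov et al., 2024), and the accelerated compressed gossip of Yang et al. (2026). Tyurin (2026) characterizes nonconvex stochastic optimization under bandwidth limits by minimum cuts. These works use a fixed network.

For changing networks and exact messages, Nedić et al. (2017) proved linear convergence, and Kovalev et al. (2021b) and Li and Lin (2021) obtained the optimal complexity. The closest compressed result is that of Chen et al. (2021), who reweight each coordinate according to the pattern of a sparsifier. Moniqua (Lu and De Sa, 2020) avoids references by modular arithmetic with a quantizer of bounded error. Both use more about the compressor than its mean and variance, and neither is a span method.

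Lower bounds are commonly proved for span methods (Nesterov, 2004; Scaman et al., 2017; Kovalev et al., 2021b; He et al., 2023). Hannah et al. (2018) showed that a span restriction loses a logarithmic factor in finite-sum minimization. We know of no earlier exponential loss in decentralized optimization.

Several of our ingredients have earlier sources. Feedback allows linear schemes to converge exponentially over a noisy channel (Schalkwijk and Kailath, 1966), and our lower bound limits the feedback that a changing network can supply. The scale $\sqrt n$ also appears in packet relaying among mobile nodes (Neely and Modiano, 2005) and in the quorums of Maekawa (1985), which suggested our committees. Our algorithms use sum-preserving quantized gossip (Carli et al., 2007), gradient tracking (Nedić et al., 2017) and inexact acceleration (Schmidt et al., 2011). Controlling the increments of a random walk by its entropy is a standard technique (e.g., Benjamini et al., 2015).

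## 3 Algorithm

A bold capital such as $\mathbf U$ denotes a matrix whose row $\mathbf u_i$ is held by agent $i$. The compressor $Q$ acts row by row. For random vectors we write
$$\|\mathbf u\|_{\mathbb E}=(\mathbb E\|\mathbf u\|^2)^{1/2},\qquad\|\mathbf U\|_{\max}=\max_i\|\mathbf u_i\|_{\mathbb E}.$$
In one round, an agent sends at most one output of $Q$ along each of its links, and it sees the outputs that it sends. Our algorithms call $Q$ at most once per agent per round. The agents are numbered $1,\dots,n$, with $n\ge2$. They know $n$, the constants in the assumptions, and a bound $R\ge\max_i\|\nabla f_i(\mathbf 0)\|/\mu$, where $\mu$ is the strong convexity constant.

**Assumption 1 (Mixing matrices).** The matrices $\mathbf W^1,\mathbf W^2,\dots$ are independent, symmetric and doubly stochastic. The matrix $\mathbf W^t$ is supported on the graph of round $t$ and the diagonal, and each agent knows its current row. Moreover,
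$$\mathbb E(\mathbf I-\mathbf W^t)\succeq\kappa_g^{-1}\big(\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top\big).$$

This covers every deterministic sequence with spectral gaps at least $1/\kappa_g$. It also covers randomized gossip (Boyd et al., 2006), including the following example.

**Definition 1 (Shuffled network).** Fix a connected graph $\mathcal G$ with $n$ vertices and maximum degree $\Delta$. In each round, an independent uniform permutation places the agents on its vertices. Each agent sees its vertex and the identities of its neighbors.

If $\mathcal G$ is an expander, the network has a constant spectral gap in every single round.

### 3.1 The Proposed Algorithm

Agent 1 runs Nesterov's method, and the network serves it through two operations. Pull collects a sum, and Broadcast distributes the next query point. We set
$$\theta=\kappa_f^{-1/2},\quad\rho=1-\frac\theta4,\quad\tau_k=\frac{\theta R\rho^k}8,\quad J=\lceil\log_2(128n\kappa_f)\rceil,\quad\gamma=\frac1{10^4(1+C)\ln n}.$$
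Let $K$ be the least integer with $3\kappa_f\rho^{2K}\le\epsilon$. The length $T_{\rm mix}$ is given in Lemma 2.

> **Algorithm 1.** All vectors start at zero. For $k=0,1,\dots,K$:
>
> 1. Agent 1 sets $\mathbf y^k=(\mathbf x^k+\theta\mathbf z^k)/(1+\theta)$.
> 2. If $k\ge1$, Broadcast gives each agent $i$ an estimate $\mathbf y_i^k$ of $\mathbf y^k$. If $k=K$, agent $i$ outputs $\mathbf y_i^K$ and stops.
> 3. Each agent adds $\nabla f_i(\mathbf y_i^k)-\nabla f_i(\mathbf y_i^{k-1})$ to $\mathbf d_i$, omitting the second term if $k=0$.
> 4. Repeat $J$ times: $\mathbf g\leftarrow\mathbf g+\frac1n\,\mathrm{Pull}(\mathbf D,1)$.
> 5. Agent 1 sets $\mathbf x^{k+1}=\mathbf y^k-\mathbf g/L$ and $\mathbf z^{k+1}=(1-\theta)\mathbf z^k+\theta\mathbf y^k-\theta\mathbf g/\mu$.
>
> **Mix$(\mathbf U)$**, on a group of $p$ agents: for $T_{\rm mix}$ rounds, set $\mathbf U\leftarrow\mathbf U-\gamma(\mathbf I-\mathbf W^t)Q(\mathbf U)$.
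>
> **Pull$(\mathbf U,v)$:** run Mix$(\mathbf U)$. Then agent $v$ computes $\mathbf w=p\,\mathbf u_v$, subtracts $\mathbf w$ from $\mathbf u_v$, and returns $\mathbf w$.

**Collecting gradients.** Mix has the implicit error compensation of LEAD: compression errors never change $\sum_i\mathbf u_i$. Hence, after Line 3 and throughout Line 4,
$$n\mathbf g+\sum_i\mathbf d_i=\sum_i\nabla f_i(\mathbf y_i^k).\tag{2}$$
Pull drives $\mathbf D$ to zero, and the compression error shrinks with it. No reference is needed.

**Distributing the model.** The difficulty lies here, because the model does not tend to zero. We use three versions of Broadcast, specified in Appendix A.

- *Averaging.* Agent 1 spreads $\mathbf y^k$ by Mix many times, and each agent averages the results.
- *Committees.* The error in each agent's copy is stored as a sum over a fixed group of agents, and is pulled back as the members meet.
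- *Rounding.* Agent 1 spreads codewords by Mix, and each agent rounds its estimates to the nearest codewords. Algorithm 1 with this version is **ROAD**.

## 4 Theoretical Analysis

We keep the assumptions of LEAD on the compressor and the objective. The proofs are in Appendix B.

**Assumption 2 (Unbiased compression).** For all $\mathbf z$, $\mathbb EQ(\mathbf z)=\mathbf z$ and $\mathbb E\|Q(\mathbf z)-\mathbf z\|^2\le C\|\mathbf z\|^2$. Each round uses fresh randomness, independent of the network. Calls within one round may be correlated.

**Assumption 3.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa_f=L/\mu$.

The error of the outputs $\mathbf x_1,\dots,\mathbf x_n$ is $\mathcal E=\frac1{nR^2}\sum_i\mathbb E\|\mathbf x_i-\mathbf x^*\|^2$.

**Definition 2 (Span method).** In a span method with memory $s\in\{1,2,\dots,\infty\}$, each agent retains at most $s$ vectors between rounds, initially zero. Every vector that it queries, compresses, retains or outputs is a linear combination of its retained vectors, the gradients it computes in that round, and the compressed messages it sends or receives in that round. The coefficients may depend on anything except future networks, including other agents' data. The method is *scheduled* if they depend only on the past and present networks.

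LEAD started at zero is a scheduled span method with $s=4$. Momentum, error feedback, local steps, adaptive scalar stepsizes and a separate reference for every pair of agents all fit Definition 2. Throughout, let
$$m=\frac n{\min\{s,\sqrt n\}}.$$

**Theorem 1 (Lower bound).** Consider any shuffled network and any $C>0$. Let $f_i(\mathbf x)=\frac12\|\mathbf x-\mathbf b_i\|^2$, where $\mathbf b_i=\mathbf e_1$ for odd $i$ and $\mathbf b_i=\mathbf e_2$ for even $i$, and let $R=1$. After $T$ rounds,
$$\mathcal E\ \ge\ \frac1{50(1+10\Delta^2T/C)}\exp\Big(-\frac{22\Delta^2T}{Cm}\Big)\tag{3}$$
in each of the following cases.

- **(a)** The method is any span method with memory $s$, the dimension is $d\ge(n\Delta T)^2+2$, and $Q(\mathbf z)=\mathbf z\pm\sqrt C\|\mathbf z\|\mathbf e_\iota$. The sign and the index $\iota\in\{3,\dots,d\}$ are drawn uniformly and independently at each call.
- **(b)** The method is any scheduled span method with memory $s$, the dimension is $d\ge2$, and $Q$ is any unbiased compressor with independent calls and variance exactly $C\|\mathbf z\|^2$. Random-$k$ sparsification is an example.

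In both cases, reaching $\mathcal E\le\epsilon\le1/100$ requires
$$T\ge\frac{Cm}{44\Delta^2}\ln\Big(1+\frac1{100m\epsilon}\Big).\tag{4}$$

**Remark 1.** Take expanders and let $n\to\infty$. Then (3) rules out any linear rate for span methods that depends only on $C$, $\kappa_f$ and $\kappa_g$. By averaging, each method also has a deterministic sequence of expanders on which (3) holds.

The barrier persists when the network changes rarely.

**Proposition 1 (Slow change).** Suppose that a new placement is drawn only once every $h$ rounds. In both cases of Theorem 1, for any memory and any $T\ge1$,
$$\mathcal E\ge\frac cT\,e^{-T/(c\sqrt n)},$$
where $c>0$ depends only on $\Delta$, $C$ and $h$.

**Theorem 2 (Matching span methods).** Let Assumptions 2 and 3 hold on a shuffled network with $n\ge20\Delta$. Let $s\ge10$ and $\epsilon\le1/2$. With averaging or with committees, Algorithm 1 is a scheduled span method with memory $s$. The better of the two reaches $\mathcal E\le\epsilon$ in
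$$\mathcal O\Big((1+C)\,\Delta\log^5(n\kappa_f)\,\min\Big\{\frac{\kappa_f^{7/2}}\epsilon,\ m\sqrt{\kappa_f}\log\frac{\kappa_f}\epsilon\Big\}\Big)\ \text{rounds}.$$

**Corollary 1 (Complexity of span methods).** Fix $\Delta$ and $\kappa_f$. Let $C\ge1$, $n\ge20\Delta$, $s\ge10$ and $\epsilon\le1/100$. On every shuffled network, the optimal round complexity of span methods with memory $s$, in the worst case over dimensions, objectives and compressors, is
$$\widetilde\Theta\Big(C\min\Big\{\frac1\epsilon,\ \Big(\sqrt n+\frac ns\Big)\log\frac1\epsilon\Big\}\Big).$$
Here $\widetilde\Theta$ hides only powers of $\log n$.

At high accuracy, memory thus buys a proportional speedup until $s\approx\sqrt n$, and at most logarithmic factors afterwards.

**Theorem 3 (ROAD).** Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1/2]$, and put $\ell=\log(nd\kappa_fK/\delta)$. ROAD uses $K=\mathcal O(\sqrt{\kappa_f}\log(\kappa_f/\epsilon))$ gradient evaluations per agent and
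$$\mathcal O\Big((1+C)\,\kappa_g\sqrt{\kappa_f}\,\log\frac{\kappa_f}\epsilon\cdot\ell^5\Big)\ \text{rounds}.$$
Apart from a fixed code, each agent stores $\mathcal O(1)$ vectors. There is an event $\mathcal S$ of probability at least $1-\delta$ such that, for every agent $i$,
$$\mathbb E\big[\|\mathbf y_i^K-\mathbf x^*\|^2\,1_{\mathcal S}\big]\le\epsilon R^2.$$
If the outputs are projected onto the ball of radius $R$ about the origin, then $\mathcal E\le\epsilon+4\delta$.

**Corollary 2 (Exponential separation).** Take the instance of Theorem 1(a) on a shuffled bounded-degree expander, with $C=1$, $d=n^4$ and $n$ large. To reach $\mathcal E\le n^{-1/2}$, every span method needs $\Omega(\sqrt n)$ rounds, while ROAD needs $\mathcal O(\log^6n)$.

**Remark 2.** The separation needs both compression and change. LEAD solves this instance in $\mathcal O(\log n)$ rounds if the network is frozen, and plain gossip does so if $C=0$.

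**Remark 3.** No algorithm can avoid the factor $(1+C)\kappa_g$ under Assumptions 1 and 2. Join two agents with probability $1/\kappa_g$ in each round, and let $Q(\mathbf z)$ equal $(1+C)\mathbf z$ with probability $1/(1+C)$ and zero otherwise. A nonzero message then reaches a given agent with probability at most $1/((1+C)\kappa_g)$ per round. The factor $\kappa_g\sqrt{\kappa_f}\log\frac1\epsilon$ agrees with the uncompressed lower bound of Kovalev et al. (2021b). That bound concerns span methods, and we do not claim the full product as a lower bound for unrestricted algorithms.

## 5 Conclusion

For span methods, the linear convergence established by LEAD depends on stable links. Once neighbors are redrawn at random, their complexity is governed by the size of the network and the available memory, and we have determined it up to logarithms. Rounding removes this dependence, apart from logarithms, for every unbiased compressor.

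The results are theoretical. ROAD uses a leader, has large constants, and we have not optimized its decoding time. Its bound also contains powers of $\log(nd)$ and $\log\log\frac1\epsilon$ through $\ell$. Whether these factors can be removed remains open.

## References

- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.
- R. Carli, F. Fagnani, P. Frasca, T. Taylor, S. Zampieri. Average consensus on networks with transmission noise or quantization. *ECC*, 2007.
- Y. Chen, A. Hashemi, H. Vikalo. Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs. arXiv:2101.09583, 2021.
- P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.
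- E. N. Gilbert. A comparison of signalling alphabets. *Bell Syst. Tech. J.*, 1952.
- R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. arXiv:1902.00340, 2019.
- D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, S. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021a.
- D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021b.
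- H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.
- Y. Li, X. Liu, J. Tang, M. Yan, K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.
- X. Liu, Y. Li, R. Wang, J. Tang, M. Yan. Linear convergent decentralized optimization with compression. *ICLR*, 2021. arXiv:2007.00232.
- Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. *ICML*, 2020.
- M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Trans. Comput. Syst.*, 1985.
- A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.
- M. Neely, E. Modiano. Capacity and delay tradeoffs for ad hoc mobile networks. *IEEE Trans. Inf. Theory*, 2005.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
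- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704, 2017.
- J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.
- M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

## Appendix A. The three broadcast procedures

To *spread* a vector $\mathbf w$, all agents run Mix from $\mathbf u_1=\mathbf w$ and $\mathbf u_i=\mathbf 0$ for $i\ne1$. Agent $i$ then has the estimate $n\mathbf u_i$.

### A.1 Averaging

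The mean of Mix evolves linearly, so $\mathbb E[n\mathbf u_i]=c_i\mathbf w$ for a scalar $c_i$ determined by the law of the shuffled network. Agent 1 spreads $\mathbf y^k$ a total of $N_k=\lceil8\kappa_f^2\rho^{-2k}\rceil$ times. Agent $i$ sets $\mathbf y_i^k$ to the average of its estimates, divided by $c_i$.

### A.2 Committees

For an odd prime $q$, the integers $2qj+(j^2\bmod q)$, $0\le j<q$, have distinct differences over ordered pairs of distinct elements (Erdős and Turán, 1941). Since $n\ge20\Delta\ge40$, Bertrand's postulate gives an odd prime $q\in[\sqrt n/4,\sqrt n/2]$. For this $q$, the differences remain distinct modulo $n$. Let $\mathcal D$ consist of $\min\{s-8,q\}$ of these integers, including $0$. Then $n/|\mathcal D|=\mathcal O(m)$.

Arrange the agents in the binary tree where $v\ge2$ has parent $v'=\lfloor v/2\rfloor$. The committee of $v$ is
$$\mathcal K_v=(v+\mathcal D\bmod n)\cup\{v'\},$$
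with residues taken in $\{1,\dots,n\}$. Each agent belongs to at most $|\mathcal D|+2$ committees. Each pair of agents shares at most five: one through a translate of $\mathcal D$, and four in which one of the two is the parent.

The graph $\mathcal G$ has a matching with at least $(n-1)/(2\Delta-1)\ge n/(4\Delta)$ edges. Split it into five color classes, each of size at least $n/(40\Delta)$. Two agents placed on an edge of color $c$ work for their $c$-th common committee, if there is one, with mixing weight $1/2$.

A given pair in $\mathcal K_v$ thus works for $\mathcal K_v$ with probability at least $1/(20\Delta n)$. Summing over pairs shows that the committee satisfies Assumption 1 with condition number
$$40\Delta n/|\mathcal K_v|=\mathcal O(\Delta m).\tag{5}$$
For the group of all agents, the same matching gives condition number $40\Delta$. Both span methods use these weights for their network-wide calls to Mix.

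Committee $\mathcal K_v$ keeps registers $\mathbf U^{(v)}$. Whenever the parent changes its copy $\mathbf y_{v'}$, it adds the change to its own row of $\mathbf U^{(v)}$. To broadcast, agent 1 sets $\mathbf y_1=\mathbf y^k$. Then, one level of the tree at a time, all agents $v$ on that level perform
$$\mathbf y_v\leftarrow\mathbf y_v+\mathrm{Pull}(\mathbf U^{(v)},v)$$
$J$ times in parallel. This maintains
$$\mathbf y_v+\sum_{i\in\mathcal K_v}\mathbf u_i^{(v)}=\mathbf y_{v'}.\tag{6}$$

### A.3 Rounding

By Hoeffding's inequality, a Hamming ball of radius $d/4$ in $\{\pm1\}^d$ has at most $2^de^{-d/8}$ points. Greedy selection (Gilbert, 1952) therefore gives a code with at least $\lceil e^{d/8}\rceil\ge2$ words, at Euclidean distances greater than $\sqrt d$. Each word carries $\Omega(d)$ bits.

Agent 1 rounds $(\mathbf y^k-\mathbf y_1^{k-1})\sqrt d/\tau_k$ to a nearest integer vector $\mathbf q$. Put $B=31\kappa_f\sqrt{2dK/\delta}$. If $\|\mathbf q\|>B$, an *overflow* occurs and $\mathbf q$ is replaced by zero. Agent 1 encodes $\mathbf q$ in $\mathcal O(\log B)$ codewords and spreads each one $N$ times, where $N=\mathcal O(\ell)$ is fixed in Appendix B.7.

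Each agent rounds every estimate to the nearest codeword and takes the coordinatewise majority of the $N$ results. From the decoded $\mathbf q$, it sets $\mathbf y_i^k=\mathbf y_i^{k-1}+\tau_k\mathbf q/\sqrt d$.

## Appendix B. Proofs of the theorems

### B.1 Two central lemmas

**Lemma 1 (Distance to the known subspace).** Let $\mathbf e_1,\mathbf e_2$ be orthonormal in a real Hilbert space. Define $\mathbf b_v$ as in Theorem 1, and let $\mathbf x^*=\frac1n\sum_v\mathbf b_v$. Consider a process on a shuffled network with the following properties.

1. Agent $v$ holds a subspace $V_v\ni\mathbf b_v$ of dimension at most $s+1$, initially $\operatorname{span}\{\mathbf b_v\}$.
2. Each message $j$ has the form $\mathbf z_j+\xi_j$, where $\mathbf z_j\ne\mathbf 0$ lies in the sender's subspace. It goes to one or more neighbors, and each directed link carries at most one message per round.
3. After a round, $V_v$ lies in the span of its previous value and the messages that $v$ sent or received.
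4. The vectors $\mathbf e_1,\mathbf e_2$ and all the $\xi_j$ are pairwise orthogonal, and $\|\xi_j\|^2\ge C\|\mathbf z_j\|^2$.
5. The process up to round $t$ is determined by the placements up to round $t$.

Put $A=1+10\Delta^2T/C$. After $T$ rounds,
$$\frac1n\sum_v\mathbb E\operatorname{dist}(\mathbf x^*,V_v)^2\ge\frac1{25A}\exp\Big(-\frac{22\Delta^2T}{Cm}\Big).$$

**Lemma 2 (Mixing without references).** Let Assumption 2 hold, and let a group of $p\le n$ agents satisfy Assumption 1 with condition number $\kappa$. Let $\mathbf U$ be square integrable and independent of future networks and compression randomness, and put $\sigma=\sum_i\mathbf u_i$. For a suitable $T_{\rm mix}=\mathcal O((1+C)\kappa\log^3n)$, the result $\mathbf U^+$ of Mix has the same sum and satisfies
$$\|p\,\mathbf u_v^+-\sigma\|_{\mathbb E}\le\tfrac1{20}\big(\|\sigma\|_{\mathbb E}+\|\mathbf U\|_{\max}\big)\quad\text{for all }v.\tag{7}$$
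Each Pull reduces the norm $\Psi(\mathbf U)=\max\{4\|\sigma\|_{\mathbb E},\|\mathbf U\|_{\max}\}$ by a factor of at least $2$.

### B.2 Proof of Lemma 1

For each agent, we construct a vector that is orthogonal to everything the agent has seen but is correlated with $\mathbf x^*$. This vector grows quickly only when the agent meets someone who knows about its past compression errors. Different agents have nearly orthogonal errors, so such meetings are rare.

**The certificates.** Let $\bar{\mathbf b}_v$ be the element of $\{\mathbf e_1,\mathbf e_2\}$ other than $\mathbf b_v$. Define $\phi_v=\bar{\mathbf b}_v+\psi_v$, with $\psi_v=\mathbf 0$ initially. In each round, set
$$\psi_v^+=\psi_v+\eta_v,\qquad\eta_v=-\sum_{j\text{ received by }v}\frac{\langle\phi_v,\mathbf z_j\rangle}{\|\xi_j\|^2}\,\xi_j .$$
All vectors present before the round lie in the span of $\mathbf e_1,\mathbf e_2$ and the earlier errors. They are therefore orthogonal to the new $\xi_j$.

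By induction, $\phi_v$ is orthogonal to $\mathbf b_v$ and to every message that $v$ has sent or received. Indeed, adding $\eta_v$ does not change inner products with earlier vectors. For a newly received message, the coefficient of $\xi_j$ cancels $\langle\phi_v,\mathbf z_j\rangle$. For a newly sent message, both $\langle\phi_v,\mathbf z_j\rangle$ and $\langle\eta_v,\xi_j\rangle$ vanish.

Thus $\phi_v\perp V_v$. Also $\langle\phi_v,\mathbf x^*\rangle=\langle\bar{\mathbf b}_v,\mathbf x^*\rangle\ge1/3$, and so
$$\operatorname{dist}(\mathbf x^*,V_v)^2\ge\frac1{9(1+\|\psi_v\|^2)}.\tag{8}$$

**Two estimates.** The vector $\psi_v$ lies in the span of the errors of the messages received by $v$. These errors are orthogonal, and each has at most $\Delta$ receivers. For any positive numbers $\Phi_v\ge\|\psi_v\|^2$, Cauchy–Schwarz and Bessel's inequality give
$$\sum_v\frac{\langle\mathbf w,\psi_v\rangle^2}{\Phi_v}\le\Delta\|\mathbf w\|^2\quad\text{for all }\mathbf w.\tag{9}$$

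Let $P_u$ be the orthogonal projection onto $V_u$, and put $S_v=\sum_u\|P_u\psi_v\|^2$. Whatever the neighbors choose to send,
$$\|\eta_v\|^2\le\frac1C\sum_{u\sim v}\|P_u\phi_v\|^2\le\frac2C\sum_{u\sim v}\big(1+\|P_u\psi_v\|^2\big).\tag{10}$$
Given the past, each $u\ne v$ is a neighbor of $v$ with probability at most $\Delta/(n-1)$. Writing $\mathbb E'$ for this conditional expectation, we obtain
$$\mathbb E'\|\eta_v\|^2\le\frac{2\Delta}C+\frac{4\Delta}{Cn}S_v.\tag{11}$$

We now find potentials $\Phi_v\ge A+\|\psi_v\|^2$, initially equal to $A$, such that in every round
$$\frac1n\sum_v\mathbb E'\frac{\Phi_v^+-\Phi_v}{\Phi_v}\le\frac{10\Delta^2}{CA}+\frac{22\Delta^2}{Cm}.\tag{12}$$

**Case $s\le\sqrt n$.** Take $\Phi_v=A+\|\psi_v\|^2$. Applying (9) to an orthonormal basis of each $V_u$ gives
$$\sum_v\frac{S_v}{\Phi_v}\le\Delta n(s+1)\le2\Delta ns.$$
Since $\Phi_v^+-\Phi_v=\|\eta_v\|^2$, inequality (11) bounds the left side of (12) by $\frac{2\Delta}{CA}+\frac{8\Delta^2s}{Cn}$. This proves (12), because $m=n/s$.

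**Case $s>\sqrt n$.** Enlarge $V_u$ to the span of $\mathbf b_u$ and all messages that $u$ has ever sent or received. Inequalities (8)–(11) remain valid. Take
$$\Phi_v=A+\|\psi_v\|^2+S_v/\sqrt n .$$

Let $M_u$ be the set of messages sent or received by $u$ in the current round. The space $V_u$ grows by the vectors
$$\mathbf w_{uj}=(I-P_u)\mathbf z_j+\xi_j,\qquad j\in M_u.$$
They are orthogonal to $V_u$, and their Gram matrix dominates $\operatorname{diag}(\|\xi_j\|^2)$. Hence, for every $\mathbf w$,
$$\|P_u^+\mathbf w\|^2\le\|P_u\mathbf w\|^2+\sum_{j\in M_u}\frac{\langle\mathbf w,\mathbf w_{uj}\rangle^2}{\|\xi_j\|^2}.\tag{13}$$

Apply this to $\psi_v^+$. We have $P_u\psi_v^+=P_u\psi_v$ and
$$\langle\psi_v^+,\mathbf w_{uj}\rangle=\langle\psi_v,(I-P_u)\mathbf z_j\rangle+\langle\eta_v,\xi_j\rangle .$$
The first term vanishes if $u$ sent $j$. Each message belongs to at most $\Delta+1$ of the sets $M_u$. Summing (13) over $u$ therefore gives
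$$S_v^+\le S_v+2(\Delta+1)\|\eta_v\|^2+\beta_v,\qquad\beta_v=2\sum_u\sum_{j\text{ received by }u}\frac{\langle\psi_v,(I-P_u)\mathbf z_j\rangle^2}{\|\xi_j\|^2}.$$
The double sum has at most $n\Delta$ terms, so (9) yields $\sum_v\beta_v/\Phi_v\le2\Delta^2n/C$. Moreover,
$$\Phi_v^+-\Phi_v\le5\Delta\|\eta_v\|^2+\beta_v/\sqrt n.\tag{14}$$
By (11) and $S_v/\Phi_v\le\sqrt n$, the left side of (12) is at most
$$5\Delta\Big(\frac{2\Delta}{CA}+\frac{4\Delta}{C\sqrt n}\Big)+\frac{2\Delta^2}{C\sqrt n}.$$
This proves (12), because $m=\sqrt n$.

**Conclusion.** Use $\ln(1+x)\le x$ and sum (12) over the $T$ rounds:
$$\frac1n\sum_v\mathbb E\ln\Phi_v\le\ln A+1+\frac{22\Delta^2T}{Cm}.$$
By (8), $\operatorname{dist}(\mathbf x^*,V_v)^2\ge\frac19e^{-\ln\Phi_v}$. Jensen's inequality and $9e<25$ finish the proof. ∎

### B.3 Proof of Lemma 2

Let $\mathbf E^t=Q(\mathbf U^{t-1})-\mathbf U^{t-1}$ and $\mathbf A_t=\mathbf I-\gamma(\mathbf I-\mathbf W^t)$. Put
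$$T_0=\lceil(\kappa/\gamma)\ln(49^2n)\rceil,\qquad M=\max_{0\le t\le T_0}\|\mathbf U^t\|_{\max}<\infty .$$
Fix an agent $v$ and a time $T\le T_0$. Let $\pi_T$ be the point mass at $v$, and define backwards
$$\pi_{t-1}=\mathbf A_t\pi_t,\qquad a_t=(\mathbf I-\mathbf W^t)\pi_t.$$
Each $\pi_t$ is a probability vector, and
$$\mathbf u_v^T=\pi_0^\top\mathbf U^0-\gamma\sum_{t=1}^Ta_t^\top\mathbf E^t.\tag{15}$$

**The noise.** Given the whole network sequence, the terms of the sum are martingale differences. The vector $a_t$ depends only on $\mathbf W^t,\dots,\mathbf W^T$, so it is independent of $\mathbf U^{t-1}$. The inequality
$$\Big\|\sum_ia(i)\mathbf w_i\Big\|^2\le\|a\|_1\sum_i|a(i)|\,\|\mathbf w_i\|^2\tag{16}$$
and Assumption 2 then give $\mathbb E\|a_t^\top\mathbf E^t\|^2\le CM^2\,\mathbb E\|a_t\|_1^2$.

Let $H$ denote Shannon entropy. It is $1$-strongly concave in $\ell_1$ by Pinsker's inequality, and doubly stochastic matrices do not decrease it. Since $\pi_{t-1}=(1-\gamma)\pi_t+\gamma\mathbf W^t\pi_t$,
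$$H(\pi_{t-1})\ge H(\pi_t)+\tfrac12\gamma(1-\gamma)\|a_t\|_1^2 .$$
As $\gamma\le1/2$, telescoping gives $\gamma\sum_t\|a_t\|_1^2\le4\ln n$. The noise term in (15) therefore has norm $\|\cdot\|_{\mathbb E}$ at most
$$2M\sqrt{\gamma C\ln n}\le M/50.$$

By (16) and independence, $\|\pi_0^\top\mathbf U^0\|_{\mathbb E}\le\|\mathbf U^0\|_{\max}$. Maximizing (15) over $v$ and $T$ gives $M\le\|\mathbf U^0\|_{\max}+M/50$. The noise is thus at most $\|\mathbf U^0\|_{\max}/49$.

**The mean.** Since $\mathbf 0\preceq\mathbf A_t\preceq\mathbf I$, we have $\mathbf A_t^2\preceq\mathbf A_t$. Also $\mathbf A_t$ is independent of $\pi_t$. For $T=T_0$, Assumption 1 yields
$$\mathbb E\|\pi_0-\mathbf 1/p\|_1^2\le p(1-\gamma/\kappa)^{T_0}\le49^{-2}.$$
Combining this with (15) and (16),
$$\|\mathbf u_v^{T_0}-\sigma/p\|_{\mathbb E}\le\tfrac2{49}\|\mathbf U^0\|_{\max}\le\tfrac1{21}\|\mathbf U^0\|_{\max}.$$

The sum is preserved because $\mathbf 1^\top(\mathbf I-\mathbf W^t)=\mathbf 0$. Let $D_j=\max_v\|\mathbf u_v^{jT_0}-\sigma/p\|_{\mathbb E}$. Applying the last display to each block of $T_0$ rounds gives $D_{j+1}\le\frac1{21}(D_j+\|\sigma\|_{\mathbb E}/p)$. Hence, for $j\ge1$,
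$$D_j\le21^{-j}\|\mathbf U^0\|_{\max}+\frac{\|\sigma\|_{\mathbb E}}{20p}.$$
Choosing $T_{\rm mix}=T_0\lceil\log_{21}(20n)\rceil$ proves (7).

**Pull.** Write $\Psi$ for the value before the call. The right side of (7) is at most $\Psi/16$, which bounds the new sum $\sigma-p\mathbf u_v^+$. Every new row has norm at most
$$\max_i\|p\mathbf u_i^+\|_{\mathbb E}\le\Psi/4+\Psi/16.$$
The new value of $\Psi$ is therefore at most half the old one. ∎

### B.4 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Condition on any private coins of the method. Since $\nabla f_v(\mathbf x)=\mathbf x-\mathbf b_v$, local computation stays in the span $V_v$ of $\mathbf b_v$ and the retained vectors. In the last round, we let the output be the only retained vector. Zero messages may be dropped, since $Q(\mathbf 0)=\mathbf 0$. Put $\xi_j=Q(\mathbf z_j)-\mathbf z_j$.

*Case (a).* Draw in advance the signs and indices for all $n\Delta T$ possible calls. The indices are distinct with probability at least
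$$1-\frac{(n\Delta T)^2}{2(d-2)}\ge\frac12.$$
Condition on any such draw. This does not change the law of the network, and Lemma 1 applies in $\mathbb R^d$. We obtain (3).

*Case (b).* Let $\Omega$ be the probability space of the compression randomness, and work in $L^2(\Omega;\mathbb R^d)$. Given the placements, the coefficients are constants, so the method takes linear combinations in this Hilbert space. Each $\xi_j$ has mean zero given the randomness of earlier rounds and of the other calls in its round. The errors are therefore orthogonal to each other and to the constants $\mathbf e_1,\mathbf e_2$. They satisfy $\|\xi_j\|^2=C\|\mathbf z_j\|^2$ in this space. Lemma 1 again gives (3).

To derive (4), put $x=22\Delta^2T/C$. Using $x\le m(e^{x/m}-1)$ and $m\ge1$, inequality (3) implies
$$\frac1{50\epsilon}\le(1+x)e^{x/m}\le1+m(e^{2x/m}-1).$$
For $\epsilon\le1/100$ this gives $e^{2x/m}\ge1+1/(100m\epsilon)$, which is (4). ∎

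**Proof of Proposition 1.** Use the enlarged spaces and the potential from the second case of Appendix B.2, now with $A=T$. Only (11) used a fresh placement in every round, so only that estimate needs replacing.

Let $\alpha_{uv}=\|P_u\phi_v\|^2$. If $j\in M_u$ was sent by agent $w$, then
$$\langle\phi_v^+,\mathbf w_{uj}\rangle=\langle\phi_v,\mathbf z_j\rangle-\langle\phi_v,P_u\mathbf z_j\rangle+\langle\eta_v,\xi_j\rangle .$$
The last term either vanishes or cancels the first. The absolute value is thus at most $(\sqrt{\alpha_{wv}}+\sqrt{\alpha_{uv}})\|\mathbf z_j\|$. As $|M_u|\le2\Delta$, inequality (13) gives
$$\alpha_{uv}^+\le(1+8\Delta/C)\max_{w=u\text{ or }w\sim u}\alpha_{wv}.$$

Let the superscript $0$ refer to the start of the current block of $h$ rounds. By (10) and $\alpha_{vv}=0$, every round of the block satisfies
$$\|\eta_v\|^2\le\frac\Delta C\Big(1+\frac{8\Delta}C\Big)^h\sum_{u:\ 1\le\operatorname{dist}(u,v)\le h}\alpha_{uv}^0 .$$
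Given the history before the block, each $u\ne v$ appears in this sum with probability at most $h\Delta^h/(n-1)$. Also $\alpha_{uv}^0\le2+2\|P_u^0\psi_v^0\|^2$, and $\Phi_v$ is nondecreasing, so $\Phi_v\ge A+S_v^0/\sqrt n$. It follows that
$$\mathbb E\big[\|\eta_v\|^2/\Phi_v\big]\le c_1(1/A+1/\sqrt n).$$
Here and below, $c_1$ and $c_2$ depend only on $\Delta$, $C$ and $h$. Summing (14) as before gives
$$\frac1n\sum_v\mathbb E\ln\Phi_v\le\ln T+c_2(1+T/\sqrt n).$$
Now apply (8), Jensen's inequality and the two reductions in the proof of Theorem 1. ∎

### B.5 The outer iteration

Call Broadcast *accurate* if it ensures
$$\|\mathbf y_i^k-\mathbf y^k\|_{\mathbb E}\le\tau_k\quad\text{for all }i\tag{17}$$
whenever the present call and all earlier calls satisfy
$$\|\mathbf y^k\|_{\mathbb E}\le3\sqrt{\kappa_f}R,\qquad\|\mathbf y^k-\mathbf y_i^{k-1}\|_{\mathbb E}\le30\kappa_f\tau_k\quad\text{for all }i.\tag{18}$$

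**Lemma 3.** With an accurate Broadcast, (18) holds at every call, and $\|\mathbf y_i^K-\mathbf x^*\|_{\mathbb E}^2\le\epsilon R^2$ for all $i$.

*Proof.* Let
$$\mathcal L^k=f(\mathbf x^k)-f(\mathbf x^*)+\frac\mu2\|\mathbf z^k-\mathbf x^*\|^2.$$
First suppose that $\mathbf g=\nabla f(\mathbf y)$, and drop the index $k$. Smoothness gives $f(\mathbf x^+)\le f(\mathbf y)-\|\mathbf g\|^2/(2L)$. Convexity of the squared norm and the identity $\theta(\mathbf z-\mathbf y)=\mathbf y-\mathbf x$ give
$$\begin{aligned}\frac\mu2\|\mathbf z^+-\mathbf x^*\|^2\le{}&\frac{\mu(1-\theta)}2\|\mathbf z-\mathbf x^*\|^2+\frac{\mu\theta}2\|\mathbf y-\mathbf x^*\|^2\\&+\theta\langle\mathbf g,\mathbf x^*-\mathbf y\rangle+(1-\theta)\langle\mathbf g,\mathbf x-\mathbf y\rangle+\frac{\|\mathbf g\|^2}{2L}.\end{aligned}$$
Adding the two inequalities and using strong convexity yields $\mathcal L^+\le(1-\theta)\mathcal L$.

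The function $\sqrt{f-f(\mathbf x^*)}$ is $\sqrt{L/2}$-Lipschitz. An error $\mathbf e$ in $\mathbf g$ therefore changes each of $\sqrt{f(\mathbf x^+)-f(\mathbf x^*)}$ and $\sqrt{\mu/2}\|\mathbf z^+-\mathbf x^*\|$ by at most $\|\mathbf e\|/\sqrt{2L}$. Minkowski's inequality gives
$$\sqrt{\mathbb E\mathcal L^{k+1}}\le\Big(1-\frac\theta2\Big)\sqrt{\mathbb E\mathcal L^k}+\frac{\|\mathbf g-\nabla f(\mathbf y^k)\|_{\mathbb E}}{\sqrt L}.\tag{19}$$

We prove three statements together by induction on $k$:

- $\sqrt{\mathbb E\mathcal L^k}\le\sqrt LR\rho^k$;
- inequality (17) holds;
- $\Psi(\mathbf D)\le L\tau_k$ after Line 4.

The first two hold at $k=0$, since $\|\mathbf x^*\|\le R$ and all copies are zero.

Both $\mathbf x^k$ and $\mathbf z^k$ lie within $\sqrt{2\mathcal L^k/\mu}$ of $\mathbf x^*$. The first statement thus gives
$$\|\mathbf y^k-\mathbf x^*\|_{\mathbb E}\le\sqrt{2\kappa_f}R\rho^k\le12\kappa_f\tau_k.$$
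For $k\ge1$, the previous iteration gives $\|\mathbf y_i^{k-1}-\mathbf x^*\|_{\mathbb E}\le13\kappa_f\tau_{k-1}$, and $\tau_{k-1}\le\frac43\tau_k$. These bounds imply (18), and hence (17).

Each increment in Line 3 then has norm at most $31\kappa_fL\tau_k$. At $k=0$ this follows from $\|\nabla f_i(\mathbf 0)\|\le\mu R\le8L\tau_0$. Before Line 4 we therefore have
$$\Psi(\mathbf D)\le\big(\tfrac43+124n\kappa_f\big)L\tau_k\le128n\kappa_fL\tau_k,$$
and the $J$ calls to Pull reduce this to $L\tau_k$.

By (2) and (17),
$$\|\mathbf g-\nabla f(\mathbf y^k)\|_{\mathbb E}\le2L\tau_k=\theta LR\rho^k/4.$$
Inequality (19) now gives the first statement for $k+1$. Finally,
$$\|\mathbf y_i^K-\mathbf x^*\|_{\mathbb E}^2\le(13\kappa_f\tau_K)^2\le3\kappa_f\rho^{2K}R^2\le\epsilon R^2.\qquad∎$$

### B.6 Proofs of Theorem 2 and Corollary 1

**Averaging is accurate.** Apply (7) conditionally on the past. Spreading a fixed vector $\mathbf w$ gives
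$$\|n\mathbf u_i-\mathbf w\|_{\mathbb E}\le\|\mathbf w\|/10.\tag{20}$$
Thus $|c_i-1|\le1/10$, and $n\mathbf u_i/c_i$ is unbiased with root mean square error at most $\|\mathbf w\|/9$. The errors of successive runs are martingale differences. By (18), the error of their average is at most
$$\frac{\sqrt{\kappa_f}R}{3\sqrt{N_k}}\le\tau_k.$$
Minimality of $K$ gives $\rho^{-2K}=\mathcal O(\kappa_f/\epsilon)$, so $\sum_kN_k=\mathcal O(\kappa_f^{7/2}/\epsilon)$. Line 4 adds $KJ$ runs of Mix. Each run takes $\mathcal O((1+C)\Delta\log^3n)$ rounds, which proves the first bound of Theorem 2.

**Committees are accurate.** We show that $\Psi(\mathbf U^{(v)})\le\tau_k/n$ after the level of $v$ is processed in iteration $k$. The proof is by induction on $k$ and on the depth of $v$.

Adding (6) along the path to the root shows that the claim for an agent and its ancestors implies (17) for that agent. In particular, (17) holds for the parent $v'$. By (18), its total change in iteration $k$ has norm at most $31\kappa_f\tau_k$. This change enters a single row of $\mathbf U^{(v)}$. Before the pulls of $v$, therefore,
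$$\Psi(\mathbf U^{(v)})\le\tau_{k-1}/n+124\kappa_f\tau_k\le128\kappa_f\tau_k .$$
The $J$ pulls reduce this to $\tau_k/n$, as claimed.

There are $\mathcal O(\log n)$ levels. By (5), each Pull takes $\mathcal O((1+C)\Delta m\log^3n)$ rounds. The total is $\mathcal O((1+C)\Delta mKJ\log^4n)$, which proves the second bound.

**Memory.** Each agent stores its copy, its previous gradient and $\mathbf d_i$. Agent 1 also stores $\mathbf x,\mathbf z,\mathbf g$. Averaging needs one more register, and committees need at most $|\mathcal D|+2\le s-6$ more. All coefficients depend only on the round and the placement. This proves Theorem 2. ∎

**Proof of Corollary 1.** Note that $m=\Theta(\sqrt n+n/s)$. The upper bound is Theorem 2. For the lower bound, put $\Lambda=m\ln(1+1/(100m\epsilon))$ and consider three ranges.

- If $\epsilon\ge1/(100m)$, then $\Lambda\ge1/(200\epsilon)$.
- If $(100m)^{-2}\le\epsilon<1/(100m)$, then $\Lambda\ge m\ln2$, while $\ln\frac1\epsilon=\mathcal O(\log n)$.
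- If $\epsilon<(100m)^{-2}$, then $\Lambda\ge\frac m2\ln\frac1\epsilon$.

In each range, (4) gives the claim. ∎

### B.7 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Consider an ideal process with the same schedule and randomness, in which every agent is handed the correct $\mathbf q$, however large it is. All copies then agree and lie within $\tau_k/2$ of $\mathbf y^k$. This Broadcast is accurate, so Lemma 3 applies to the ideal process. ROAD coincides with it until the first overflow or decoding error.

In the ideal process, (18) gives $\|\mathbf q\|_{\mathbb E}\le31\kappa_f\sqrt d$. By Markov's inequality and a union bound, an overflow occurs in some iteration with probability at most $\delta/2$.

Rounding returns the correct codeword whenever the estimate is within $\sqrt d/2$ of it. By (20), one run fails for a given agent with probability at most $1/25$, conditionally on the past. At least half of $N$ runs fail with probability at most
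$$2^N25^{-N/2}=(2/5)^N.$$
There are $\mathcal O(nK\log B)$ majority votes. A suitable $N=\mathcal O(\ell)$ makes them all correct except with probability $\delta/2$.

Let $\mathcal S$ be the event that neither kind of failure occurs. The two processes agree on $\mathcal S$, which proves the error bound. Projection onto the ball of radius $R$ does not increase the distance to $\mathbf x^*$, and it caps that distance at $2R$. Hence $\mathcal E\le\epsilon+4\delta$.

Each iteration uses $J+\mathcal O(N\log B)=\mathcal O(\ell^2)$ runs of Mix, and each run takes $\mathcal O((1+C)\kappa_g\log^3n)$ rounds. This gives the round count. Broadcast needs only a Mix register, a vector of vote counters and the partly decoded $\mathbf q$. ∎

**Proof of Corollary 2.** For large $n$, the dimension $d=n^4$ meets the requirement of Theorem 1(a) for all $T\le\sqrt n$. Apply (4) with $s=\infty$, $m=\sqrt n$ and $\epsilon=n^{-1/2}$ to get $T=\Omega(\sqrt n)$.

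For ROAD, apply Theorem 3 with accuracy $n^{-1/2}/2$ and $\delta=n^{-1/2}/8$, and project the outputs. Here $\kappa_f=1$, $\kappa_g=\mathcal O(1)$, and both $K$ and $\ell$ are $\mathcal O(\log n)$. The number of rounds is $\mathcal O(\log^6n)$. ∎
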